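\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\hq{\hat{q}}
\def\Ex{\mathbb{E}}
\def\KL{\mathrm{KL}}
\declaretheorem{theorem}
\declaretheorem{lemma}

\title{Optimal Sample and Query Complexity for\\
Realizable Distribution Learning with Valid Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model should fit its data and should rarely produce invalid outputs. Validity-constrained distribution learning asks for excess loss at most $\epsilon_1$ and invalid mass at most $\epsilon_2$, given valid samples and access to validity queries. For the log-loss, with the data distribution among $N$ known models of bounded density, Rittler and Chaudhuri showed that $\tilde O(\log N/\min(\epsilon_1^2,\epsilon_2))$ samples and no queries suffice. We determine the minimax sample complexity up to universal constants, with or without density bounds. Without them, at confidence $1-\delta$, it is
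\[
\Theta\left(\frac{\log\binom{N+r}{r}+\log(N+r)\log(1/\delta)}{\epsilon_1}\right),
\qquad r=\lceil\epsilon_1/\epsilon_2\rceil .
\]
In particular, for a fixed class the dependence on $1/\epsilon_2$ is only logarithmic. Our learner meets the validity requirement with probability one, and our lower bound covers improper learners. At constant confidence we also determine, up to universal constants, the entire trade-off between samples and adaptive validity queries.
\end{abstract}

\section{Introduction}

A generative model with a good likelihood can still write a program that does not compile, or propose a molecule that cannot exist. Such failures are often far less tolerable than a slight misjudgment of the frequencies of acceptable outputs. The formulation of Hanneke, Kalai, Kamath and Tzamos \cite{hkkt} therefore has two tolerances: $\epsilon_1$ for the excess loss and $\epsilon_2$ for the probability of an invalid output. The learner receives valid samples from a distribution $P$, and may ask an oracle whether points of its choice are valid.

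Rittler and Chaudhuri \cite{rc} studied the case where the loss is the log-loss and $P$ belongs to a known class of $N$ models. Their main theorem states that, under upper and lower bounds on the densities, a smoothed empirical risk minimizer meets both requirements with $\tilde O(\log N/\min(\epsilon_1^2,\epsilon_2))$ samples and no queries. They proved that proper learners need $\Omega(1/\epsilon_2)$ samples. They asked whether the logarithmic factors in their upper bound can be removed, and they identified lower bounds against learners that both sample and query as a challenge.

Part of their bound can now be improved using work on density estimation. Compton et al.\ \cite{clmqz} attain excess log-loss $\epsilon$ with $O(\log N\log(1/\delta)/\epsilon)$ samples, and invalid mass never exceeds excess log-loss. This route achieves validity by learning all of $P$ to accuracy $\min(\epsilon_1,\epsilon_2)$. It leaves open what validity really costs when $\epsilon_2$ is much smaller than $\epsilon_1$.

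We first answer this question for learners that make no queries. We give a reweighting step that makes any density estimate nearly valid, and bound the loss it adds (Theorem~\ref{thm:upper}). A matching lower bound shows that the resulting sample complexity is optimal in $N$, $\epsilon_1$, $\epsilon_2$, $\delta$ and the density bound simultaneously (Theorem~\ref{thm:lower}). Writing $r=\lceil\epsilon_1/\epsilon_2\rceil$, the cost at constant confidence is $\epsilon_1^{-1}\log\binom{N+r}{r}$. It grows almost linearly in $1/\epsilon_2$ while $r\le N$, and logarithmically afterwards.

We then allow $m$ adaptive validity queries, and characterize up to constants all pairs $(n,m)$ of sample and query budgets with which learning is possible at constant confidence (Theorem~\ref{thm:frontier}). The lower bounds for all query budgets come from one construction, which hides the invalid region from the sample and from the queries at the same time.

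\section{Related Work}

The model is due to \cite{hkkt}, and the setting of this paper to \cite{rc}. Without a validity requirement, the problem is aggregation in Kullback--Leibler divergence. Progressive mixtures solve it in expectation \cite{yang,catoni}. High-probability bounds were obtained in \cite{hzc} for bounded density ratios and in \cite{clmqz} for arbitrary densities. We use these estimators as subroutines: the rate $1/\epsilon_1$ for the loss alone, and its validity for unbounded densities, are theirs. The confidence term of our lower bound adapts the missing-mass constructions of \cite{mourtada,hoe}.

Wu, Grama and Szpankowski \cite{wgs} require a generative model to be nearly valid under every validity function consistent with the sample. We impose constraints of the same kind. Their analysis takes enough samples that $P$ itself satisfies the constraints, which costs order $1/\epsilon_2$. Ours applies long before that happens. The reweighting we use is the dual form of a reverse information projection, a classical tool \cite{ct}.

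Intersecting consistent hypotheses is the standard way to classify from positive examples \cite{natarajan,kivinen}. Lee, Mehrotra and Zampetakis \cite{lmz} build such an intersection iteratively against a reference distribution, and a greedy step in our query learner follows this idea. Classification from positive examples together with membership queries is studied in \cite{hmvz}. Our query learner also uses a variant of halving \cite{littlestone}, an Occam bound \cite{behw}, and the idea from \cite{hkkt,rc} of querying draws from a fitted model and restricting that model.

\section{Preliminaries}

\subsection{Problem Setup}

The domain $\cX$ carries a finite reference measure $\lambda$, normalized so that $\lambda(\cX)=1$. All distributions $q$, including the outputs of learners, have densities $f_q$ with respect to $\lambda$. The learner knows a class $\cQ$ of at most $N$ models, where $N\ge2$. It also knows a number $\beta\in[1,\infty]$ with $f_q\le\beta$ for all $q\in\cQ$; the choice $\beta=\infty$ imposes no restriction.

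An \emph{instance} consists of an unknown $P\in\cQ$ and an unknown measurable validity function $v:\cX\to\{0,1\}$. We write $Z=\{v=0\}$ and call $I(q)=q(Z)$ the \emph{invalidity} of $q$. We always assume that $P$ is fully valid, that is, $I(P)=0$. Logarithms are natural.

\subsection{Goal of Learning}

The learner receives $S\sim P^n$ and may evaluate $v$ at up to $m$ adaptively chosen points. It may be randomized, and its output $\hq$ need not lie in $\cQ$. The best fully valid model under the log-loss is $P$, and the excess log-loss of $\hq$ is $\KL(P\|\hq)=\Ex_P\log(f_P/f_{\hq})$. The learner \emph{succeeds} if
\[
\KL(P\|\hq)\le\epsilon_1\qquad\text{and}\qquad I(\hq)\le\epsilon_2 .
\]
It \emph{learns $\cQ$} if it succeeds with probability at least $1-\delta$ on every instance. Throughout, $r=\lceil\epsilon_1/\epsilon_2\rceil$ and $\epsilon_\wedge=\min(\epsilon_1,\epsilon_2)$.

\subsection{Consequences of Full Validity}

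Call $H_q=\{f_q=0\}$ the \emph{hole} of the model $q$. Full validity says that $Z\subseteq H_P$ up to a $\lambda$-null set. Hence every distribution $q$ satisfies
\begin{equation}\label{eq:hole}
I(q)\le q(H_P)\le\KL(P\|q),
\end{equation}
where the second inequality is verified in Section~\ref{app:elem}. Let
\[
\cQ_S=\{q\in\cQ: H_q\text{ contains no point of }S\}.
\]
Almost surely $P\in\cQ_S$. For $\cA\subseteq\cQ$ we write $H(\cA)=\bigcup_{q\in\cA}H_q$.

\subsection{Summary of Previous Results}

Theorem 1 of \cite{rc} assumes $\alpha\le f_q\le\beta$ on the support of each model. It learns $\cQ$ without queries from
\begin{equation}\label{eq:rc}
\tilde O\left(\frac{\log^2(1/\min(\epsilon_\wedge,\alpha))\,\big(\log N+\log(1/\delta)\big)}{\min(\epsilon_1^2,\epsilon_2)}\right)
\end{equation}
samples, where $\tilde O$ hides logarithmic factors in $\beta$.

We will use three known estimators. Each takes distributions $q_1,\dots,q_N$ and $n$ independent samples from $P$, and returns a distribution $\nu$.
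\begin{itemize}
\item[(E1)] \cite[Theorem 1]{clmqz}. If $P$ is one of the $q_i$, then with probability at least $1-\delta$,
\[
\KL(P\|\nu)\le 75\log(2N)\log(2/\delta)/n .
\]
\item[(E2)] \cite{hzc}, in the form of \cite[Lemma 2]{clmqz}. If $|\log(f_{q_i}/f_{q_j})|\le M$ everywhere for all $i,j$, then for any $P$, with probability at least $1-\delta$,
\[
\KL(P\|\nu)\le\min_i\KL(P\|q_i)+\big(2\log N+5(M+1)\log(1/\delta)\big)/n .
\]
\item[(E3)] \cite{yang,catoni}. The progressive mixture $\nu$ is a convex combination of the $q_i$, and for any $P$,
\[
\Ex\,\KL(P\|\nu)\le\min_i\KL(P\|q_i)+\log N/(n+1).
\]
\end{itemize}
By \eqref{eq:hole}, the estimator (E1) already learns $\cQ$ without queries from
\begin{equation}\label{eq:baseline}
O\big(\log N\log(2/\delta)/\epsilon_\wedge\big)
\end{equation}
samples. We compare our results with both \eqref{eq:rc} and \eqref{eq:baseline}.

\section{Optimal Learning Without Validity Queries}

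\subsection{Towards Validity without Identifying the Support}

Suppose that $P$ puts mass $p$ on the hole of a competing model, and that no sample point has landed there. The learner cannot tell whether the hole is valid. A proper learner must commit to one of the two models, which is the source of the $\Omega(1/\epsilon_2)$ bound of \cite{rc}.

An improper learner can instead put mass $\epsilon_2$ on the hole. This is safe in either case, and it costs about $p\log(p/\epsilon_2)$ in log-loss. Since the sample missed the hole, $p$ is of order at most $1/n$. The difficulty is that up to $N$ overlapping holes must be treated at once, and their union can be large even when each hole is small.

\subsection{Analysis of Reweighting}

We attach a weight $w_q\ge0$ to each $q\in\cQ_S$, and put
\[
g_w=\sum_{q\in\cQ_S}w_q\mathbf 1_{H_q},\qquad |w|=\sum_{q\in\cQ_S}w_q .
\]
Dividing a density by $1+g_w$ and renormalizing increases its log-loss by at most $\Ex_P\log(1+g_w)$. The next lemma bounds this quantity for all weights at once, in terms of
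\[
\Phi(x)=\int_0^x\log(1+N/u)\,du=x\log(1+N/x)+N\log(1+x/N).
\]

\begin{restatable}{lemma}{lemweights}\label{lem:weights}
With probability at least $1-\delta$ over $S\sim P^n$, every $w\in[0,\infty)^{\cQ_S}$ satisfies
\[
n\,\Ex_P\log(1+g_w)\le3\Phi(|w|)+\log(1+|w|)\log(1/\delta).
\]
\end{restatable}

The proof writes $\log(1+g_w)$ as an integral of indicators of random unions of holes. The sample misses each such union, so a union bound controls their masses.

\subsection{Attaining the Optimal Guarantee}

\begin{algorithm}[t]
\caption{Reweighting an Estimate Away from Unvisited Holes}\label{alg:reweight}
\begin{algorithmic}[1]
\Procedure{\texttt{reweight}}{$\cQ$, $S$, $\epsilon_1$, $\epsilon_2$, $\delta$}
\State \textbf{if} $N\le\beta/\epsilon_1$ \textbf{then} $\nu\gets$ (E1) applied to $\cQ$ and $S$, at confidence $1-\delta/2$
\State \textbf{else} $\nu\gets$ (E2) applied to $\{(1-\frac{\epsilon_1}{8})q+\frac{\epsilon_1}{8}\lambda:q\in\cQ\}$ and $S$, at confidence $1-\delta/2$
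\State $w\gets$ a maximizer of $\Ex_\nu\log(1+g_w)-\epsilon_2|w|/2$ over $[0,\infty)^{\cQ_S}$
\State \textbf{if} $|w|\le1/\epsilon_2$ \textbf{then return} $f_{\hq}\propto f_\nu/(1+g_w)$
\State \textbf{else return} the uniform distribution on $\cX\setminus H(\cQ_S)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:reweight} chooses the weights by a concave program. Its optimality conditions cap the mass of every unvisited hole, including $H_P$. The total weight turns out to be $O(r)$ with high probability, so Lemma~\ref{lem:weights} is needed only at that scale.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $0<\epsilon_1\le1/4$ and $0<\epsilon_2,\delta<1$. On every instance and for every $n\ge1$, the output of Algorithm~\ref{alg:reweight} satisfies $I(\hq)\le\epsilon_2$ almost surely. If $n\ge Cn^*$, where
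\[
n^*=\frac1{\epsilon_1}\left[\log\binom{N+r}{r}+\log\Big(r+\min\Big\{N,\frac\beta{\epsilon_1}\Big\}\Big)\log\frac2\delta\right],
\]
then also $\KL(P\|\hq)\le\epsilon_1$ with probability at least $1-\delta$.
\end{restatable}

For $\epsilon_1>1/4$ one runs the algorithm with $\epsilon_1=1/4$. Since $N+r\le\binom{N+r}{r}\le(N+1)^r$, the quantity $n^*$ is always of order at most \eqref{eq:baseline}. It also satisfies
\[
n^*=O\left(\frac{\log N}{\epsilon_\wedge}+\frac{\log(\beta/\epsilon_\wedge)\log(2/\delta)}{\epsilon_1}\right),
\]
which improves on \eqref{eq:rc} and does not involve $\alpha$.

The gain over both earlier bounds has two sources. First, $\log(1/\delta)$ is no longer multiplied by $1/\epsilon_2$. Second, once $r\ge N$, the whole bound depends on $1/\epsilon_2$ only through its logarithm. For instance, when $\epsilon_1$ and $\delta$ are constant, $O(N\log(1/\epsilon_2))$ samples suffice as $\epsilon_2\to0$, whereas \eqref{eq:rc} and \eqref{eq:baseline} are at least of order $1/\epsilon_2$.

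\subsection{Discussion of Optimality}

No term of $n^*$ can be improved, even under the density assumptions of \cite{rc} with $\alpha=1$.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $N\ge2$, $\beta\in[2,\infty]$, $0<\epsilon_1\le10^{-5}$, $0<\epsilon_2<1$ and $0<\delta\le1/4$. If $n\le cn^*$, there is a class of at most $N$ models on $[0,1]$, with densities taking values in $\{0\}\cup[1,\beta]$, that cannot be learned from $n$ samples and no queries.
\end{restatable}

This settles the question in \cite{rc} about logarithmic factors. At constant confidence, $O(\log N/\epsilon_\wedge)$ samples suffice with no further logarithm. In the confidence term, exactly the one logarithm shown in $n^*$ is necessary.

\section{Utilizing Validity Queries to Save Samples}

We now allow $m$ queries and fix $\delta=1/4$. By \eqref{eq:hole}, we may assume $\epsilon_2\le\epsilon_1$.

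\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Eliminating Models by Validity Queries}\label{alg:query}
\begin{algorithmic}[1]
\Procedure{\texttt{eliminate}}{$\cQ$, estimate $\nu$, region $U$, $\mu$, $\epsilon$, $t$}
\State $\cC_0\gets\{q\in\cQ:\nu(H_q)\le\mu\}$,\quad
$m_1\gets\big\lceil\frac{100\,\nu(U)\log N}{\epsilon\log(1/t)}\big\rceil$,\quad
$m_2\gets\big\lceil\frac{\mu\log(100N)}{t\epsilon}\big\rceil$
\For{$i=1,\dots,m_1$}
\State draw $x\sim\nu(\cdot\mid U)$ and query $v(x)$
\State \textbf{if} $v(x)=0$ and $x\notin B_t(\cC_{i-1})$ \textbf{then} $\cC_i\gets\{q\in\cC_{i-1}:x\in H_q\}$ \textbf{else} $\cC_i\gets\cC_{i-1}$
\EndFor
\State $B\gets B_t(\cC_{i-1})$ for a uniformly random $i\in\{1,\dots,m_1\}$
\State draw $m_2$ points from $\nu(\cdot\mid B)$ and query them
\State $\cC\gets\{q\in\cC_0:H_q\text{ contains every invalid point among these }m_2\}$
\State \textbf{return} (E3) applied to $\{\nu(\cdot\mid\cX\setminus H_q):q\in\cC\}$ and $n$ fresh samples
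\EndProcedure
\end{algorithmic}
\end{algorithm}

An invalid point rules out every model whose hole does not contain it, so it is most informative when it lies in few holes. For a set $\cC$ of candidates and $t\in(0,1)$, define the \emph{crowded region}
\[
B_t(\cC)=\{x: x\in H_q\text{ for more than }t|\cC|\text{ models }q\in\cC\}.
\]
An invalid point outside this region shrinks $\cC$ to at most a fraction $t$ of its size. The crowded region has small mass, so it can be searched thoroughly at low cost.

Algorithm~\ref{alg:query} treats the two regions in turn. It takes an estimate $\nu$ of $P$ and a region $U$ containing nearly all of the invalid mass of $\nu$. If $\nu(U)=0$ it sets $B=\emptyset$, and if $\nu(B)=0$ it skips the second round of queries.

\subsection{Guarantees}

Put $s=\min(N,r)$, $b=\max(N,r)$ and
\[
\Lambda_m=s\log\Big(1+\frac{b}{s+m}\Big).
\]
The value $\Lambda_0$ is within a factor $3$ of $\log\binom{N+r}{r}$. Call $(n,m)$ \emph{achievable} if every class of at most $N$ models can be learned with $n$ samples and at most $m$ queries.

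\begin{restatable}{theorem}{thmfrontier}\label{thm:frontier}
There are universal constants $0<c<C$ with the following property. Let $N\ge2$, $0<\epsilon_2\le\epsilon_1\le10^{-5}$ and $\delta=1/4$. Consider the condition
\[
n\ge\frac{\kappa\log N}{\epsilon_1}
\qquad\text{and}\qquad
\left(\ n\ge\frac{\kappa\Lambda_m}{\epsilon_1}
\quad\text{or}\quad
m\ge\frac{\kappa\log N}{\epsilon_2\log(2+n/\log N)}\ \right).
\]
If it holds with $\kappa=C$, then $(n,m)$ is achievable. If it fails with $\kappa=c$, then $(n,m)$ is not achievable, even for classes on $[0,1]$ whose densities take values in $\{0,1,2\}$.
\end{restatable}

\subsection{Two Regimes of the Trade-off}

\paragraph{Small query budgets.} For $m\le10^{-5}/\epsilon_2$, the proof shows that the optimal number of samples is $\Theta((\log N+\Lambda_m)/\epsilon_1)$. In this range, the first $\min(N,r)$ queries save only a constant factor. For $m\ge\max(N,r)$ the optimal number becomes $\Theta(\log N/\epsilon_1+N/(m\epsilon_2))$.

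\paragraph{Large classes.} Suppose $N\ge\epsilon_2^{-3}$. Then $\Lambda_m=\Theta(r\log N)$ for all $m\le\log N/\epsilon_2$. Hence, for $n$ between a large constant times $\log N/\epsilon_1$ and a small constant times $\log N/\epsilon_2$, the optimal number of queries is
\[
\Theta\left(\frac{\log N}{\epsilon_2\log(n/\log N)}\right).
\]
Extra samples save only a logarithmic factor in queries throughout this range. A further constant factor in $n$ then removes the need for queries altogether.

\section{Conclusion}

For finite classes containing the data distribution, we have determined the number of samples needed for valid outputs under the log-loss, and the rate at which queries can replace samples.

The trade-off in Theorem~\ref{thm:frontier} is proved at constant confidence, and its dependence on $\delta$ remains open. Our results are also purely statistical: the algorithms handle every model in the class and integrate over holes. It would be useful to know whether the same rates can be reached with an optimization oracle.

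\newpage
\section{Appendix}

\subsection{Elementary Inequalities}\label{app:elem}

We freely use the following standard bounds, valid for $y\ge0$ and $0\le\kappa\le1$:
\[
\frac{y}{1+y}\le\log(1+y)\le\frac{y}{\sqrt{1+y}},\qquad \log(1+\kappa y)\ge\kappa\log(1+y).
\]
When $\epsilon_2\le\epsilon_1$, we also have $\epsilon_1\le r\epsilon_2\le2\epsilon_1$.

Observe that $\log\binom{N+r}{r}=\sum_{i=1}^r\log(1+N/i)=\sum_{i=1}^s\log(1+b/i)$. Moreover, $\Phi(r)=\Lambda_0+b\log(1+s/b)\le\Lambda_0+s$ and $\Lambda_0\ge s\log2$. It follows that
\begin{equation}\label{eq:chain}
\log(1+b)\le\Lambda_0\le\log\binom{N+r}{r}\le\Phi(r)\le3\Lambda_0,
\qquad \Lambda_m\le\Lambda_0\le2r\log N .
\end{equation}

For $p,u\ge0$ let $\Psi(p,u)=p\log(p/u)-p+u\ge0$, with $\Psi(0,u)=u$. The log-sum inequality gives, for every measurable set $E$,
\begin{equation}\label{eq:psi}
\Psi(P(E),q(E))\le\int_E\Psi(f_P,f_q)\,d\lambda\le\int_{\cX}\Psi(f_P,f_q)\,d\lambda=\KL(P\|q).
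\end{equation}
Taking $E=H_P$ proves \eqref{eq:hole}. From $\Psi(p,u/2)\ge0$ we get $\Psi(p,u)\ge u/2-p\log2$, and so
\begin{equation}\label{eq:transfer}
q(E)\le2P(E)+2\KL(P\|q).
\end{equation}

\subsection{Analysis of the Reweighting Algorithm}

Let $h(x)=x\log(1+N/x)$, with $h(0)=0$. This function is concave, increasing and at most $N$. We begin by bounding the mass of every union of unvisited holes.

\begin{lemma}\label{lem:union}
With probability at least $1-\delta$, every nonempty $\cA\subseteq\cQ_S$ satisfies
\[
nP(H(\cA))\le3h(|\cA|)+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Fix $\cA\subseteq\cQ$ of size $j\ge1$ that violates the inequality. The sample misses $H(\cA)$ with probability at most
\[
e^{-nP(H(\cA))}\le\delta(1+N/j)^{-3j}\le\delta(8N/j)^{-j},
\]
since $(1+y)^3\ge8y$ for $y\ge1$. There are at most $(eN/j)^j$ sets of size $j$, and $\sum_{j\ge1}(e/8)^j<1$.
\end{proof}

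Random rounding now takes us from unions to arbitrary weights.

\lemweights*

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix a sample for which the conclusion of Lemma~\ref{lem:union} holds. Fix $w$ with $W=|w|>0$; the case $w=0$ is trivial. For $t>0$, form a random set $\cA$ by including each $q\in\cQ_S$ independently with probability $1-e^{-tw_q}$. Then
\[
\Pr(x\in H(\cA))=1-e^{-tg_w(x)},\qquad \Ex|\cA|\le tW,\qquad \Pr(\cA\ne\emptyset)=1-e^{-tW}.
\]
Averaging Lemma~\ref{lem:union} over $\cA$ and applying Jensen's inequality to $h$ gives
\[
n\,\Ex_P\big[1-e^{-tg_w}\big]\le3h(tW)+(1-e^{-tW})\log(1/\delta).
\]
Integrate both sides against $e^{-t}\,dt/t$, using Frullani's identity
\[
\int_0^\infty(1-e^{-ty})\,e^{-t}\,\frac{dt}{t}=\log(1+y).
\]
The left side becomes $n\,\Ex_P\log(1+g_w)$, and the last term becomes $\log(1+W)\log(1/\delta)$. For the remaining term, $h(tW)/t=W\log(1+N/(tW))$ decreases in $t$, and the standard exponential law stochastically dominates the uniform law on $[0,1]$. Therefore
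\[
\int_0^\infty\frac{h(tW)}{t}\,e^{-t}\,dt\le\int_0^1W\log\Big(1+\frac N{tW}\Big)dt=\Phi(W).\qedhere
\]
\end{proof}

To prove the first theorem, we combine this lemma with the optimality conditions of the concave program.

\thmupper*

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\tau=\epsilon_2/2$. The objective $\Ex_\nu\log(1+g_w)-\tau|w|$ is smooth and at most $\log(1+|w|)-\tau|w|$, so it has a maximizer $w$. Let $W=|w|$. The first-order conditions state that
\begin{equation}\label{eq:kkt}
\int_{H_q}\frac{f_\nu}{1+g_w}\,d\lambda\le\tau\qquad\text{for all }q\in\cQ_S,
\end{equation}
with equality when $w_q>0$. Multiplying by $w_q$ and summing gives $\Ex_\nu[g_w/(1+g_w)]=\tau W$. Hence $1-\tau W=\Ex_\nu[1/(1+g_w)]>0$, and
\[
f_{q'}=\frac{f_\nu}{(1+g_w)(1-\tau W)}
\]
is a probability density. The algorithm returns $q'$ when $\tau W\le1/2$.

\emph{Validity.} Almost surely $P\in\cQ_S$. If $\tau W\le1/2$, then \eqref{eq:kkt} gives $I(q')\le q'(H_P)\le2\tau=\epsilon_2$. Otherwise the output is uniform on $\cX\setminus H(\cQ_S)$ and has invalidity zero. This output is almost surely well defined. Indeed, the holes generate a finite partition of $\cX$. The cell containing the first sample point is disjoint from $H(\cQ_S)$, and almost surely has positive measure under $P$, hence under $\lambda$.

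\emph{Loss.} We claim that $\KL(P\|\nu)\le\epsilon_1/2$ with probability at least $1-\delta/2$, for $C$ large enough. If $N\le\beta/\epsilon_1$, this follows from (E1). Otherwise the smoothed densities lie in $[\epsilon_1/8,\beta]$, so (E2) applies with $M=\log(8\beta/\epsilon_1)$. The smoothed copy of $P$ has excess loss at most $-\log(1-\epsilon_1/8)\le\epsilon_1/4$. The remaining term in (E2) is at most $\epsilon_1/4$ because $n\ge Cn^*$. This proves the claim.

Let $R(x)=3\Phi(x)+\log(1+x)\log(2/\delta)$. By \eqref{eq:chain}, $R(r)/n\le\epsilon_1/4$ for $C$ large enough. The function $R$ is concave and increasing with $R(0)=0$, so $R(W)\le(1+W/r)R(r)$. By Lemma~\ref{lem:weights}, with probability at least $1-\delta/2$,
\[
\Ex_P\log(1+g_w)\le\frac{\epsilon_1}4\Big(1+\frac Wr\Big)\le\frac{\epsilon_1}4+\frac{\tau W}2 .
\]
The lemma is uniform in $w$, so it does not matter that $\nu$ and $w$ depend on $S$. On the intersection of the two events,
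\[
0\le\KL(P\|q')=\KL(P\|\nu)+\Ex_P\log(1+g_w)+\log(1-\tau W)\le\epsilon_1-\frac{\tau W}2 .
\]
Thus $\tau W\le2\epsilon_1\le1/2$. The algorithm therefore returns $q'$, and $\KL(P\|q')\le\epsilon_1$.
\end{proof}

\subsection{Lower Bounds Against Samples and Queries}

The next construction hides holes from the sample by means of random parities, which look like fair coins on linearly independent inputs. It hides invalid points from the queries by declaring only a thin random slice of each hole invalid.

\begin{lemma}\label{lem:construction}
Let $d,K,T\ge1$ and $k\ge0$ be integers, let $a>0$, and put $G=dK+d-1$. Suppose that
\begin{itemize}
\item[(i)] $dKa\le1/2$;
\item[(ii)] $\binom Gd2^{kd}+\binom G{d-1}2^{k(d-1)}\le N$;
\item[(iii)] $na\le(k+1)/40$;
\item[(iv)] $m\le dKT/10$;
\item[(v)] $dKa\,\log\dfrac{da}{60T\epsilon_2}\ge20\epsilon_1$.
\end{itemize}
Then some class of at most $N$ models on $[0,1]$, with densities taking values in $\{0,1,2\}$, cannot be learned with $n$ samples and $m$ queries at $\delta=1/4$.
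\end{lemma}

\begin{proof}
\emph{The instances.} By (i), $[0,1]$ contains $G$ disjoint intervals of length $a$, which we call groups. Split each group into equal cells labelled by $(t,z,y)\in\{1,\dots,T\}\times\mathbb F_2^k\times\mathbb F_2$. The \emph{slice} $(g,t)$ is the union of the cells of group $g$ with first label $t$.

A model is specified by $d-1$ or $d$ \emph{active} groups, each with a key $\theta_g\in\mathbb F_2^k$. Its density is $1$ outside the active groups. In an active group $g$, the density is $2$ where $y=\langle\theta_g,z\rangle$ and $0$ elsewhere. By (ii) there are at most $N$ models.

An instance also specifies a label $t_g$ for each active group $g$. Let $Z_g$ be the half of the slice $(g,t_g)$ on which the density vanishes, so that $\lambda(Z_g)=a/(2T)$. The invalid set is the union of the $Z_g$.

Draw $\cI^+$ uniformly among the instances with $d$ active groups. Choose one of its active groups $g$ uniformly, and deactivate it to obtain $\cI^-$. Write $P^\pm$ for the two data distributions. Given $\cI^-$, the slice $(g,t_g)$ is uniform over the $dKT$ slices of the inactive groups, and $\theta_g$ is uniform and independent of this slice.

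\emph{Coupling the samples.} The distributions $P^+$ and $P^-$ differ only in the law of the bit $y$ for points in group $g$. Draw $S^+\sim(P^+)^n$. If the labels $z$ of its points in group $g$ are linearly independent, put $S^-=S^+$. Otherwise obtain $S^-$ by replacing the bits $y$ of those points with fresh fair coins, keeping their other labels and their positions within cells. For linearly independent $z_1,\dots,z_j$ and uniform $\theta_g$, the bits $\langle\theta_g,z_i\rangle$ are independent fair coins. Hence, given $(\cI^-,g,t_g)$, the sample $S^-$ has law $(P^-)^n$.

The number $J$ of sample points in group $g$ is binomial with parameters $n$ and $a$. A union bound over nonzero linear combinations, followed by (iii) and convexity of $x\mapsto2^x$, gives
\[
\Pr(S^+\ne S^-)\le\frac{\Ex\,2^J-1}{2^k}\le\frac{e^{na}-1}{2^k}\le\frac{2^{(k+1)/20}-1}{2^k}\le\frac{2^{k+1}-1}{20\cdot2^k}\le\frac1{10}.
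\]

\emph{Comparing two runs.} Suppose some learner learns the class. Run it on $(\cI^+,S^+)$ and on $(\cI^-,S^-)$ with the same internal randomness, obtaining $\hq^+$ and $\hq^-$. Each run fails with probability at most $1/4$. Each of the following events has probability at most $1/10$.
\begin{enumerate}
\item The samples $S^+$ and $S^-$ differ.
\item The run on $\cI^-$ queries a point of the slice $(g,t_g)$.
\item The run on $\cI^-$ succeeds, and the integral of $\Psi(f_{P^-},f_{\hq^-})$ over that slice exceeds $10\epsilon_1/(dKT)$.
\item The run on $\cI^+$ succeeds, and $\hq^+(Z_g)>10\epsilon_2/d$.
\end{enumerate}
For events 2 and 3, condition on $\cI^-$, $S^-$ and the internal randomness. This fixes the entire run on $\cI^-$, while the slice remains uniform over $dKT$ choices. Event 2 is then bounded by (iv), and event 3 by \eqref{eq:psi} and Markov's inequality. For event 4, condition on $\cI^+$, $S^+$ and the internal randomness. The group $g$ remains uniform over $d$ choices, and Markov's inequality applies again.

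So with probability at least $1/10$, both runs succeed and none of the four events occurs. The two validity functions differ only on $Z_g$, so the runs then coincide and $\hq^+=\hq^-$. Since $P^-(Z_g)=a/(2T)$ and $20e<60$, inequality \eqref{eq:psi} gives
\[
\frac{10\epsilon_1}{dKT}\ge\Psi\Big(\frac a{2T},\,\hq^+(Z_g)\Big)\ge\frac a{2T}\log\frac{da}{20eT\epsilon_2}>\frac a{2T}\log\frac{da}{60T\epsilon_2}.
\]
This contradicts (v).
\end{proof}

Three choices of the parameters cover every regime we need.

\begin{lemma}\label{lem:parameters}
Let $\epsilon_2\le\epsilon_1\le10^{-5}$ and $c_0=10^{-7}$. Suppose that
\[
n\epsilon_1\le c_0\Lambda_m\qquad\text{and}\qquad
m\epsilon_2\le\max\Big\{10^{-5},\ \frac{c_0\log N}{\log(2+n/\log N)}\Big\}.
\]
Then the conclusion of Lemma~\ref{lem:construction} holds.
\end{lemma}

\begin{proof}
When $d=1$, condition (ii) reads $K2^k+1\le N$.

\emph{Case 1: $m\epsilon_2\le10^{-5}$ and $N>10(m+r)$.} Take
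\[
d=T=1,\qquad K=10(m+r),\qquad a=200\epsilon_2,\qquad k=\lfloor\log_2((N-1)/K)\rfloor .
\]
Conditions (ii) and (iv) are immediate. We have $2000\epsilon_1\le Ka\le2000\cdot3\cdot10^{-5}$ and $\log(200/60)>1$, which give (i) and (v). Finally $N\le K2^{k+1}$, so
\[
\Lambda_m=r\log\Big(1+\frac N{r+m}\Big)\le r\log(1+10\cdot2^{k+1})\le4r(k+1).
\]
Hence $na\le400n\epsilon_1/r\le1600c_0(k+1)$, which gives (iii).

\emph{Case 2: $m\epsilon_2\le10^{-5}$ and $N\le10(m+r)$.} Put $y=r/(N+m)$ and $\rho=1200\epsilon_1/\log(1+y)$. Take
\[
d=1,\qquad k=0,\qquad K=N-1,\qquad T=1+\lfloor10m/K\rfloor,\qquad a=\rho/K .
\]
Again (ii) and (iv) are immediate. For (i),
\[
\rho\le1200\epsilon_1(1+1/y)\le1200\big(\epsilon_1+(N+m)\epsilon_2\big)\le1200(21\epsilon_1+11m\epsilon_2)\le1/2 .
\]
For (iii), we claim that $\Lambda_m\le16N\log(1+y)$. If $N\le r$, then $\Lambda_m=N\log(1+y)$. If $N>r$, then $y\le1$ and $\Lambda_m\le rN/(r+m)\le11Ny\le16N\log(1+y)$. The claim yields $na\le2n\rho/N\le2400\cdot16c_0\le1/40$. For (v), the bound $KT\le10(N+m)$ gives
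\[
\frac a{60T\epsilon_2}\ge\frac{\rho y}{600r\epsilon_2}\ge\frac y{\log(1+y)}\ge\sqrt{1+y}.
\]
So the left side of (v) is at least $\rho\log(1+y)/2=600\epsilon_1$.

\emph{Case 3: $m\epsilon_2>10^{-5}$.} Put $\ell=\log N$. The hypotheses and \eqref{eq:chain} give $m\epsilon_2\log(2+n/\ell)\le c_0\ell$ and $n\epsilon_2\le4c_0\ell$. Take
\[
d=\lceil10^5m\epsilon_2\rceil,\quad K=1+\Big\lfloor\frac{40n}\ell\Big\rfloor,\quad a=\frac1{2dK},\quad
k=\Big\lfloor\frac\ell{2d}\Big\rfloor,\quad T=\Big\lfloor\frac1{400K\epsilon_2}\Big\rfloor .
\]
Condition (i) holds with equality, and (iii) follows from $na\le\ell/(80d)$. Since $K\epsilon_2\le\epsilon_2+160c_0\le1/400$, we have $T\ge1$ and $1/800\le KT\epsilon_2\le1/400$. The lower bound gives $dKT/10\ge d/(8000\epsilon_2)\ge m$, which is (iv). The upper bound shows that the left side of (v) is at least $\frac12\log(400/120)>1/2$.

For (ii), use $d\le G\le2dK$ to bound the number of models by $2^{kd}(eG/d)^d\le e^{\ell/2}(2eK)^d$. We have $2eK\le(2+n/\ell)^8$ and $d\le2\cdot10^5m\epsilon_2$. Hence $d\log(2eK)\le16\cdot10^5c_0\ell\le\ell/2$, and there are at most $e^\ell=N$ models.
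\end{proof}

With $m=0$ this gives the first term of $n^*$. The second term comes from a rare region that the sample misses with probability about $\delta$, as in \cite{mourtada,hoe}. Here it is the validity requirement that limits how much mass the learner can reserve for such regions.

\thmlower*

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\epsilon_2>\epsilon_1$, replacing $\epsilon_2$ by $\epsilon_1$ changes neither $r$ nor, by \eqref{eq:hole}, the meaning of success. So assume $\epsilon_2\le\epsilon_1$. It suffices to prove a lower bound for each term of $n^*$ separately. Lemma~\ref{lem:parameters} with $m=0$, together with \eqref{eq:chain}, handles the first term.

For the second, put
\[
K=\min\Big\{N-1,\Big\lfloor\frac\beta{26\epsilon_1}\Big\rfloor\Big\},\qquad
u=\frac{K\epsilon_1}{\epsilon_2}\ge1,\qquad p=\frac{9\epsilon_1}{\log(1+u)}\le13\epsilon_1 .
\]
Choose disjoint intervals $A_1,\dots,A_K\subseteq(1/2,1]$ of length $\min\{p,1/(2K)\}$. Let $P_0$ be uniform on $[0,1/2]$, and let $P_i=(1-p)P_0+p\,\mathrm{Unif}(A_i)$. The nonzero density values are $2$, $2(1-p)$ and $\max\{1,2Kp\}$, and all lie in $[1,\beta]$.

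Suppose a learner learns $\{P_0,\dots,P_K\}$ without queries. Run it on $P_0$ with $Z=(1/2,1]$. With probability at least $3/4$ we have $\sum_i\hq(A_i)\le\epsilon_2$, in which case $\hq(A_i)\le3\epsilon_2/K$ for at least two thirds of the indices. So there is a fixed $i$ for which $\hq(A_i)\le3\epsilon_2/K$ with probability at least $1/2$.

Since $P_i^n\ge(1-p)^nP_0^n$ as measures, this event has probability at least $(1-p)^n/2\ge e^{-2pn}/2$ under $P_i$. On this event, \eqref{eq:psi} gives
\[
\KL(P_i\|\hq)\ge p\log\frac{pK}{3e\epsilon_2}\ge p\log\frac u{\log(1+u)}\ge\frac p2\log(1+u)>\epsilon_1 .
\]
Therefore $e^{-2pn}/2\le\delta$, that is,
\[
n\ge\frac{\log(1+u)\log(1/(2\delta))}{18\epsilon_1}.
\]
Finally, $u\ge r/2$ and $u\ge K\ge\min\{N,\beta/\epsilon_1\}/52$, so $r+\min\{N,\beta/\epsilon_1\}\le54u\le(1+u)^6$. Also $\log(1/(2\delta))\ge\frac13\log(2/\delta)$ for $\delta\le1/4$. This gives the second term.
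\end{proof}

\subsection{Strategies Using Validity Queries}

We first analyze Algorithm~\ref{alg:query} for fixed inputs.

\begin{lemma}\label{lem:query}
Let $0<t<1$, $\epsilon>0$ and $\log N/n\le\mu\le1/2$. Suppose that $\KL(P\|\nu)\le\mu$ and $\nu(Z\setminus U)\le\epsilon$. Then Algorithm~\ref{alg:query} makes at most
\[
2+\frac{100\,\nu(U)\log N}{\epsilon\log(1/t)}+\frac{\mu\log(100N)}{t\epsilon}
\]
queries. With probability at least $0.97$, its output $q'$ satisfies $\KL(P\|q')\le200\mu$ and $I(q')\le6\epsilon$.
\end{lemma}

\begin{proof}
The number of queries is at most $m_1+m_2$. By \eqref{eq:hole}, $P\in\cC_0$. Query points are drawn from distributions with densities, so almost surely every invalid query point lies in $H_P$. Thus $P$ belongs to every $\cC_i$ and to $\cC$. Every candidate's hole has $\nu$-mass at most $\mu$, so Markov's inequality gives $\nu(B_t(\cC_i))\le\mu/t$ for all $i$.

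Each update in the loop multiplies the number of candidates by at most $t$, so there are at most $\log N/\log(1/t)$ updates. Given the past, step $i$ makes an update with probability $\nu((Z\cap U)\setminus B_t(\cC_{i-1}))/\nu(U)$. Averaging over $i$,
\[
\Ex\,\nu\big((Z\cap U)\setminus B\big)\le\frac{\nu(U)\log N}{m_1\log(1/t)}\le\frac\epsilon{100}.
\]
So $\nu((Z\cap U)\setminus B)\le\epsilon$ with probability at least $0.99$. This conclusion is trivial when $\nu(U)=0$.

Given $B$, a model $q$ with $\nu((Z\cap B)\setminus H_q)>\epsilon$ enters $\cC$ with probability at most $e^{-m_2\epsilon t/\mu}\le1/(100N)$. Hence, with probability at least $0.98$, every $q\in\cC$ satisfies
\[
\nu(Z\setminus H_q)\le\nu(Z\setminus U)+\nu\big((Z\cap U)\setminus B\big)+\nu\big((Z\cap B)\setminus H_q\big)\le3\epsilon .
\]
Since $\nu(H_q)\le1/2$, each distribution $\nu(\cdot\mid\cX\setminus H_q)$ then has invalidity at most $6\epsilon$. So does their convex combination $q'$.

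Conditioning $\nu$ on $\cX\setminus H_P$ can only increase its density where $f_P>0$, so this candidate has excess loss at most $\mu$. By (E3), $\Ex\,\KL(P\|q')\le2\mu$. Markov's inequality gives $\KL(P\|q')\le200\mu$ with probability at least $0.99$.
\end{proof}

It remains to choose the region $U$ and the threshold $t$ for each part of the trade-off.

\thmfrontier*

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Necessity.} Take $c=c_0$. If both alternatives in the parentheses fail, Lemma~\ref{lem:parameters} applies directly. Suppose instead that $n\epsilon_1<c_0\log N$. Given a learner, simulate it while answering every query with $1$. The simulation behaves as on the instance $(P,v\equiv1)$, so it attains $\KL(P\|\hq)\le\epsilon_1$ with probability at least $3/4$ for every $P\in\cQ$. By \eqref{eq:hole}, it learns $\cQ$ without queries when both tolerances equal $\epsilon_1$. For these tolerances $\Lambda_0=\log(1+N)$, so Lemma~\ref{lem:parameters} with $m=0$ supplies a class on which this is impossible.

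\emph{Sufficiency.} We use two independent samples of size $n$, which only affects the value of $C$. Constants hidden in $O(\cdot)$ do not depend on $C$, and we take $C$ sufficiently large.

By Theorem~\ref{thm:upper} and \eqref{eq:chain}, there is a universal $C_0$ such that no queries are needed when $n\epsilon_1\ge C_0\Lambda_0$. So assume
\begin{equation}\label{eq:few}
n\epsilon_1<C_0\Lambda_0 .
\end{equation}
Let $\nu$ be the estimator (E3) for $\cQ$ on the first sample $S$, and put $\mu=100\log N/n$. Since $n\epsilon_1\ge C\log N$, we have $200\mu\le\epsilon_1/2$. By Markov's inequality and Lemma~\ref{lem:union}, with probability at least $0.98$,
\begin{equation}\label{eq:good}
P\in\cQ_S,\qquad \KL(P\|\nu)\le\mu,\qquad nP(H(\cA))\le3h(|\cA|)+5\quad\text{for all }\cA\subseteq\cQ_S .
\end{equation}
We condition on \eqref{eq:good}. Outside this event, the learner stops with an arbitrary output if a step is undefined or would exceed its budget. In each case below we invoke Lemma~\ref{lem:query} once, so the overall success probability is at least $0.95$.

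\emph{Case A: $m\epsilon_2\ge C\log N/\log(2+n/\log N)$.} By \eqref{eq:few} and \eqref{eq:chain}, $n/\log N\le4C_0/\epsilon_2$. Hence $\epsilon_2\log(2+n/\log N)\le1+4C_0$, and so $m\ge4$.

Run Algorithm~\ref{alg:query} with $U=\cX$, $\epsilon=\epsilon_2/6$ and $t=\sqrt\mu$. We have $\sqrt\mu\le1/\log(1/\mu)$. We also have $\log(1/\mu)\ge\frac12\log(2+n/\log N)$, because $n/\log N\ge C$. The number of queries is therefore at most
\[
2+O\Big(\frac{\log N}{\epsilon_2\log(1/\mu)}\Big)\le2+O(m/C)\le m .
\]
By Lemma~\ref{lem:query}, the output meets both requirements.

\emph{Case B: $n\epsilon_1\ge C\Lambda_m$.} If $m\le4\max(s,b^{3/4})$, then
\[
\Lambda_m\ge\frac s5\log\big(1+\min(b/s,\,b^{1/4})\big)\ge\frac{\Lambda_0}{20},
\]
which contradicts \eqref{eq:few}. Hence $m>4s\ge4$ and $m>N^{3/4}$, and consequently
\begin{equation}\label{eq:caseB}
n\epsilon_1\ge\frac{Cs}2\log(1+b/m).
\end{equation}
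Put $\epsilon=\epsilon_1/(12\min(m,r))$. We claim that
\begin{equation}\label{eq:neps}
n\epsilon\ge\frac C{48}\log(1+N/m).
\end{equation}
If $r\le N$, then $s=r<m$ and $b=N$, so this follows at once from \eqref{eq:caseB}. If $r>N$, then $s=N$ and $b=r$. Now $\log(1+r/m)\ge\min(m,r)/(2m)$, so \eqref{eq:caseB} gives $n\epsilon\ge CN/(48m)$. This proves the claim.

Build $U$ greedily. Start from $U=\emptyset$, and while some $q\in\cQ_S$ has $\nu(H_q\setminus U)>\epsilon$, add $H_q$ to $U$. Note that $h(m)\ge\log(1+N)\ge\max(1,\log N)$. So by \eqref{eq:transfer}, \eqref{eq:good} and \eqref{eq:neps}, every $\cA\subseteq\cQ_S$ with $|\cA|\le m$ satisfies
\[
\nu(H(\cA))\le2\mu+\frac{6h(m)+10}n\le\frac{216\,h(m)}n=O(m\epsilon/C).
\]
After $m$ greedy steps we would have $\nu(U)>m\epsilon$, so the process stops earlier. Its final set satisfies $\nu(U)=O(m\epsilon/C)$ and $\nu(Z\setminus U)\le\nu(H_P\setminus U)\le\epsilon$.

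Run Algorithm~\ref{alg:query} with this $U$ and $\epsilon$, and with $t=N^{-1/2}$. The middle term of the query bound in Lemma~\ref{lem:query} is $200\,\nu(U)/\epsilon=O(m/C)$. By \eqref{eq:neps} and $m>N^{3/4}$, the last term is
\[
\frac{100\sqrt N\log N\log(100N)}{n\epsilon}
=O\Big(\frac{N^{3/4}}{C\log(1+N/m)}\Big)
=O\Big(\frac{N^{3/4}(1+m/N)}C\Big)=O(m/C).
\]
So at most $m$ queries are made. With probability at least $0.97$, the output $q'$ satisfies
\[
\KL(P\|q')\le\frac{\epsilon_1}2,\qquad I(q')\le\frac{\epsilon_1}{2\min(m,r)} .
\]
If $m\ge r$, then $I(q')\le\epsilon_2$ and we return $q'$.

If $m<r$, then $s<m<r$ forces $s=N$ and $b=r$. By \eqref{eq:good} and \eqref{eq:caseB},
\[
P(H(\cQ_S))\le\frac{6N}n\le\frac{12\epsilon_1}{C\log(1+r/m)},
\]
and \eqref{eq:transfer} then gives $q'(H(\cQ_S))\le1/2$. Multiply the density of $q'$ by $m/r$ on $H(\cQ_S)$, renormalize, and return the result $\hq$. The normalizing constant lies in $[1/2,1]$, and $Z\subseteq H(\cQ_S)$ up to a null set. Therefore
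\[
\KL(P\|\hq)\le\frac{\epsilon_1}2+P(H(\cQ_S))\log\frac rm\le\epsilon_1,
\qquad
I(\hq)\le2\cdot\frac mr\cdot\frac{\epsilon_1}{2m}\le\epsilon_2 .\qedhere
\]
\end{proof}

\end{document}
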